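# On Contraction of the Minimax Excess Risk: Smooth Links and the Exponent 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ledoux–Talagrand contraction lemma is commonly read as saying that composing a function class with a Lipschitz link does not make it harder to learn. For regression with squared loss, Block, Rakhlin and Sellke recently supported this reading with a contraction inequality for the offset Rademacher complexity of convex, symmetric Donsker classes. We ask whether the minimax excess risk itself contracts, and find that the answer depends on the smoothness of the link. For every bounded class and every sample size, contraction holds up to polylogarithmic factors when the link has Hölder smoothness $7/5$. If the distribution of the covariates is known, smoothness $4/3$ suffices. For every smoothness below $4/3$, contraction fails by a polynomial factor in both models, even for convex, symmetric classes. We determine the worst-case effect on the rate exactly, for Lipschitz links in both models and for every smoothness under known design. For example, one ReLU slows an additive model from $n^{-2/5}$ to $n^{-1/3}$. Offset Rademacher complexity does not detect this: we show that it contracts with the optimal factor $\log n$, without the Donsker assumption.

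## 1. Introduction

Many statistical models are built by applying a fixed scalar function $\ell$, the *link*, to a simpler class $\mathcal F$. Generalized linear models, generalized additive models and the units of a neural network all have this form. The usual way to analyze them is the contraction lemma of Ledoux & Talagrand (1991), by which the Rademacher complexity satisfies

$$\mathcal R_n(\ell\circ\mathcal F)\le \mathcal R_n(\mathcal F)$$

for every 1-Lipschitz $\ell$.

Under squared loss, Rademacher complexity can overestimate the excess risk by a polynomial factor. The lemma then compares two upper bounds and does not tell us which learning problem is harder. Block et al. (2026) therefore studied the sharper offset Rademacher complexity of Liang et al. (2015). They proved that it contracts up to logarithmic factors for convex, symmetric Donsker classes, and they left larger classes open. They concluded that in practice a Lipschitz link should cost at most a polylogarithmic factor. That conclusion concerns the difficulty of learning, and we examine it directly:

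> *If $\mathcal F$ can be learned to excess risk $\varepsilon$ from $n$ examples, is the same true of $\ell\circ\mathcal F$? If not, which links are safe, and what do the others cost?*

We prove a contraction inequality for the minimax excess risk when the link is sufficiently smooth. It needs no convexity, symmetry or entropy assumption, and its proof converts an arbitrary learner for $\mathcal F$ into a learner for $\ell\circ\mathcal F$. We also show that a Lipschitz condition is not enough, and neither is one continuous derivative. When the distribution of the covariates is known, the number of derivatives required is exactly $4/3$. When it is unknown, we place this number between $4/3$ and $7/5$, and we leave that interval open.

The obstruction comes from improper learning. A learner can compete with a class it cannot identify, because a small amount of memorization may repay the error it makes on the fine scales of the class. A kink in the link multiplies fine-scale components together and produces parities, against which memorization is almost useless. A smooth link produces the same parities with an amplitude too small to matter.

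Section 1.1 gives definitions and Section 1.2 discusses earlier work. The results are stated in Section 2. Section 3 proves the contraction inequality, and Section 4 proves the lower bounds and the exact rates. Supporting proofs are in the appendices.

### 1.1. Preliminaries on Agnostic Regression

Let $\mathcal F$ be a nonempty class of functions $\mathcal X\to[-1,1]$. Examples $(X,Y)$ are drawn i.i.d. from an arbitrary distribution $P$ on $\mathcal X\times[-5,5]$. The constant 5 only leaves room for noise around every function in the class. We call the law $\mu$ of $X$ the **design**, and we make the customary measurability assumptions. With $L(g)=\mathbb E(g(X)-Y)^2$, the **minimax excess risk** and its **known-design** version are

$$\mathcal E_n(\mathcal F)=\inf_{\hat f}\sup_P\Big[\mathbb EL(\hat f)-\inf_{f\in\mathcal F}L(f)\Big],\qquad 
\mathcal E^\circ_n(\mathcal F)=\sup_\mu\inf_{\hat f}\sup_{P:\,P_X=\mu}\Big[\mathbb EL(\hat f)-\inf_{f\in\mathcal F}L(f)\Big].$$

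The learner $\hat f$ sees $n$ examples, may be randomized, and need not return a member of $\mathcal F$. Clearly $\mathcal E_n^\circ\le\mathcal E_n$. We treat the infima over learners as attained, since an arbitrarily small slack affects nothing below. The **rate exponent** is

$$q(\mathcal F)=\inf\{q\ge1:\mathcal E_n(\mathcal F)=O(n^{-1/q})\},$$

and $q^\circ(\mathcal F)$ is defined from $\mathcal E_n^\circ$ in the same way.

Let $\mathcal L_1$ be the set of 1-Lipschitz maps $[-1,1]\to[-1,1]$. For $1<\beta\le2$, let $\mathcal L_\beta$ consist of the differentiable $\ell\in\mathcal L_1$ with $|\ell'(x)-\ell'(y)|\le2|x-y|^{\beta-1}$. These sets decrease with $\beta$. The function $\ell_\beta(x)=\max(x,0)^\beta/\beta$ belongs to $\mathcal L_\beta$, and $\ell_1$ is the ReLU.

The **fat-shattering dimension** $\mathrm{fat}_r(\mathcal F)$ is the largest $N$ for which there are points $x_1,\dots,x_N$, a witness $h$, and functions $f_\sigma\in\mathcal F$ with $\sigma_i(f_\sigma(x_i)-h(x_i))\ge r$ for all $\sigma\in\{\pm1\}^N$ and all $i$. The **offset Rademacher complexity** is

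$$\mathcal R_n^\eta(\mathcal F;\mathbf x)=\frac1n\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^n\big[\sigma_if(x_i)-\eta f(x_i)^2\big].$$

For a random variable $z$ jointly distributed with $X$, write $\langle z,u\rangle=\mathbb E[z\,u(X)]$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm. The **gain** of $u$ is

$$\Gamma_z(u)=2\langle z,u\rangle-\|u\|^2 .$$

If $z=Y-g(X)$, then $L(g+u)=L(g)-\Gamma_z(u)$. The symbol $\lesssim$ hides a constant, and $\lessapprox$ hides a factor $C\log^Cn$.

We use three published results.

**(A) Aggregation** (the progressive mixture rule; see Audibert, 2009). Given finitely many predictors and a prior $\pi$ on them, one can use $n$ examples to produce $\hat g$ with
$$\mathbb EL(\hat g)\le\min_g\big[L(g)+C\log(1/\pi_g)/n\big].$$
The predictors are first clipped to $[-5,5]$, which cannot increase $L$.

**(B) Covering numbers** (Alon et al., 1997; Mendelson & Vershynin, 2003). On any $n$ points, the log-covering number of $\mathcal F$ at scale $r\le1$ is at most $C(1+\mathrm{fat}_{cr}(\mathcal F))\log^2(2n/r)$ in the sup norm. In the empirical $L^2$ norm it is at most $C\,\mathrm{fat}_{cr}(\mathcal F)\log(2/r)$.

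**(C) Entropy bounds** (Rakhlin et al., 2017, Theorem 2). Suppose the empirical $L^2$ entropy of $\mathcal F$ is uniformly $O(r^{-p})$. Then $\mathcal E_n(\mathcal F)=O(n^{-2/(2+p)})$ if $p<2$, and $\mathcal E_n(\mathcal F)=O(n^{-1/p})$ if $p>2$.

### 1.2. Related Work

**Contraction Inequalities.** Approximate contraction for sequential Rademacher complexity was studied by Rakhlin et al. (2015), Block et al. (2021) and Block et al. (2026). The last paper also treats the offset complexity and is our starting point. Mourtada (2023) proved exact contraction for the Wills functional and characterized that functional by a local width and a global entropy. Our proof of Theorem 2.4 uses the same decomposition.

**Rates for Agnostic Regression.** The closest work on $\mathcal E_n$ is that of Rakhlin et al. (2017). For entropy of order $r^{-p}$ with $p<2$, their rate matches the well-specified rate of Yang & Barron (1999). For $p>2$ they prove the upper bound $n^{-1/p}$ and the lower bound $n^{-1/(p-1)}$. Lemma 3.1 interpolates between their two lower bounds at a fixed sample size. Jia et al. (2025) give related lower bounds through gapped dimensions. Our learner shares the outer structure of aggregation of leaders (Rakhlin et al., 2017): build a net, correct each element, and aggregate.

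**Techniques.** That weak learning may need fewer examples than the VC dimension goes back to Goldman et al. (1995); see also Blanc et al. (2024). Boosting by relabeling is due to Kalai & Kanade (2009) and Feldman (2010). Lemma 3.2 adapts the comparison between noise and erasure used by Polyanskiy & Wu (2020) and Abbe & Boix-Adserà (2020), and Lemma 4.1 is a subcritical instance of the synchronization problem they study. The expansion in Section 3.2 is modeled on the paralinearization of Bony (1981). Lemma 4.3 hides light atoms among heavy ones, as in the closeness-testing lower bound of Batu et al. (2013).

## 2. Main Results

### 2.1. Minimax Excess Risk

Our main result is a contraction inequality that holds for every class.

**Theorem 2.1.** *There is a universal constant $C$ such that for every class $\mathcal F$, every $n\ge2$ and every $\ell\in\mathcal L_{7/5}$,*

$$\mathcal E_{3n}(\ell\circ\mathcal F)\le C\log^C(n)\,\big(\mathcal E_n(\mathcal F)+1/n\big).$$

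*Under known design, for every $\ell\in\mathcal L_{4/3}$,*

$$\mathcal E^\circ_{3n}(\ell\circ\mathcal F)\le C\log^C(n)\,\big(\mathcal E^\circ_n(\mathcal F)+1/n\big).$$

The theorem covers, for instance, the logistic sigmoid and $\tanh$. The link need not be monotone or invertible. The exponent $4/3$ cannot be lowered.

**Theorem 2.2.** *Let $1\le\beta<4/3$ and $\delta=(4/3-\beta)/8$. For all large $n$ there is a convex, symmetric class $\mathcal F$ such that*

$$\mathcal E^\circ_{\lfloor n^{1+\delta}\rfloor}(\ell_\beta\circ\mathcal F)\ \ge\ n^{\delta}\,\big(\mathcal E_n(\mathcal F)+1/n\big).$$

Since $\mathcal E^\circ\le\mathcal E$, contraction fails in both models, even if the learner for the composed class receives polynomially more data. We next determine how far a rough link can slow the rate.

**Theorem 2.3.** *Let $q\ge2$ and $1\le\beta\le2$. Then*

$$\max\big\{q^\circ(\ell\circ\mathcal F):\ q^\circ(\mathcal F)\le q,\ \ell\in\mathcal L_\beta\big\}=\max\Big\{q,\ \frac{\min(2q-2,\;q+1)}{\beta}\Big\},\tag{1}$$

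$$\max\big\{q(\ell\circ\mathcal F):\ q(\mathcal F)\le q,\ \ell\in\mathcal L_1\big\}=\min\big(2q-2,\;q+\tfrac12\big).\tag{2}$$

*Both maxima are attained by convex, symmetric classes. In either model, no Lipschitz link increases a rate exponent that is at most 2.*

The extremal classes are ordinary additive models. For $0<\alpha\le1$, let $\mathcal A_{d,\alpha}$ consist of the functions $(x,x')\mapsto g(x)+g'(x')$, where $g,g':[0,1]^d\to[-\frac12,\frac12]$ are $\alpha$-Hölder with constant 1 for the sup norm. The proof shows that, up to logarithmic factors,

$$\mathcal E_n(\mathcal A_{3,1})\asymp n^{-2/5},\qquad \mathcal E_n(\mathrm{ReLU}\circ\mathcal A_{3,1})\asymp n^{-1/3}.$$

The same gap occurs for a leaky ReLU with slopes $1$ and $0.99$, which changes all distances within the class by at most one percent.

### 2.2. Offset Rademacher Complexity

One might expect the offset complexity to show the same polynomial failure once the Donsker assumption is dropped. It does not.

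**Theorem 2.4.** *Let $\mathcal F$ be convex and symmetric, and let $\ell$ be 1-Lipschitz. For all $\eta>0$ and $\mathbf x\in\mathcal X^n$,*

$$\mathcal R_n^\eta(\ell\circ\mathcal F;\mathbf x)\le C(1+\eta)\log(2n)\,\mathcal R_n^\eta(\mathcal F;\mathbf x),$$

*where $C$ is universal. The same holds if a different link is applied at each $x_i$.*

This answers two questions of Block et al. (2026), by removing both the Donsker assumption and the restriction $\eta\lesssim(\log n)^{-1/2}$ from their Theorem 2.4. For fixed $\eta$, the factor matches the lower bound in their Theorem 2.6. The proof is in Appendix D.

## 3. Proofs for Smooth Links

We expand $\ell(f)$ along finer and finer approximations of $f$. Some terms of the expansion range over finite sets and can be guessed. The others are linear in $f$, with coefficients that can be guessed, and for these we call the learner for $\mathcal F$. The main task is to show that whenever a term matters, the resulting gain exceeds the cost of the guess.

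### 3.1. Consequences of Learnability

The first lemma bounds the cost of guessing. It is proved in Appendix A.

**Lemma 3.1.** *Suppose that $\mathcal E^\circ_m(\mathcal F)\le\varepsilon$ and $\varepsilon\ge1/m$. Then for $18\varepsilon\le r\le\sqrt\varepsilon$,*

$$\mathrm{fat}_r(\mathcal F)\le C\,m\,\varepsilon^3r^{-4}\log^2m .$$

Taking $\varepsilon=r^2$ or $\varepsilon=r/18$ gives, for $q\ge1$,

$$\mathcal E_m^\circ(\mathcal F)=O(m^{-1/q})\quad\Longrightarrow\quad \mathrm{fat}_r(\mathcal F)\lesssim r^{-\min(2q-2,\,q+1)}\log^2(2/r).\tag{3}$$

The second lemma turns a learner for $\mathcal F$ into a learner for a magnified copy of $\mathcal F$.

**Lemma 3.2.** *Fix $h:\mathcal X\to[-1,1]$ and $0<\lambda\le1$. There is a procedure that, given $m$ copies of any pair $(X,\zeta)$ with $|\zeta|\le2$, returns $u$ with*

$$\mathbb E\,\Gamma_\zeta(u)\ge\sup_{f\in\mathcal F}\Gamma_\zeta\Big(\frac{f-h}{\lambda}\Big)-\frac{\mathcal E_m(\mathcal F)}{\lambda^2}.\tag{4}$$

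*Under known design, the same holds with $\mathcal E_m^\circ$ in place of $\mathcal E_m$, using only $\mathrm{Bin}(m,\lambda^2)$ copies.*

*Proof.* By unbiased random rounding we may assume $\zeta\in\{\pm2\}$. Flip each label independently with probability $(1-\lambda)/2$ to obtain $\tilde\zeta$. Run the optimal learner on the labels $h(X)+\tilde\zeta$, and return $u=(\hat f-h)/\lambda$. Since $\Gamma_{\tilde\zeta}(g)=\lambda^2\Gamma_\zeta(g/\lambda)$ for every $g$, this proves (4) with $m$ copies in both models.

Now fix $\mu$ and a finitely supported prior on $\theta=\mathbb E[\zeta\mid X]$. The best average gain is $\mathbb E\|\mathbb E[\theta\mid\text{data}]\|^2$. We claim that it does not decrease when $\tilde\zeta_i$ is replaced by an observation that reveals $\zeta_i$ with probability $\lambda^2$ and nothing otherwise.

To see this, fix a test point $x$ and condition on all covariates and all other observed labels. As $\tilde\zeta_i$ takes two values, the variance of $\theta(x)$ that it explains is

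$$\frac{\mathrm{Cov}(\theta(x),\tilde\zeta_i)^2}{\mathrm{Var}(\tilde\zeta_i)}=\frac{\lambda^2\,\mathrm{Cov}(\theta(x),\zeta_i)^2}{4-\lambda^2(\mathbb E\zeta_i)^2}\le\lambda^2\,\frac{\mathrm{Cov}(\theta(x),\zeta_i)^2}{\mathrm{Var}(\zeta_i)},$$

with $0/0=0$. The right side is the variance explained by the new observation, which proves the claim. Make this replacement for each $i$ in turn. Covariates whose labels are hidden are independent of $\theta$ and can be discarded. So for each prior, some procedure using $\mathrm{Bin}(m,\lambda^2)$ copies satisfies (4) on average.

It remains to remove the dependence on the prior. View a procedure as a $[-2,2]$-valued function of the sample and the test point. These functions form a convex, weakly compact subset of $L^2$ of the reference law under which the labels are uniform. Every sampling law has density at most $2^m$ with respect to this law. The expected gain is therefore concave and weakly upper semicontinuous in the procedure, and it is affine in the prior. The minimax theorem of Fan (1953) gives one procedure that works for all $\theta$. $\square$

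Iterating Lemma 3.2 on residuals increases the gain.

**Lemma 3.3.** *Fix $h:\mathcal X\to[-1,1]$ and $k\ge1$. Suppose that $\mathcal E_m(\mathcal F)\le\rho^2$ and $\gamma\ge4\rho^2$, and put $\lambda=4\rho^2/\gamma$. There is a procedure that, given $km$ copies of $(X,\zeta)$ with $|\zeta|\le1$, returns $k$ functions with the following property. If some $f\in\mathcal F$ has $\|f-h\|\le r\le\rho$ and $\langle\zeta,f-h\rangle\ge\gamma$, then one of the $k$ functions has expected gain at least*

$$\frac{\gamma^2}{16}\min\Big(\frac k{\rho^2},\frac1{r^2}\Big).$$

*Under known design it is enough that $\mathcal E^\circ_m(\mathcal F)\le\rho^2$, and $\mathrm{Bin}(km,\lambda^2)$ copies suffice.*

*Proof.* Set $v_0=0$. Given $v_i$, apply Lemma 3.2 to fresh copies of $(X,\zeta-v_i(X))$ to obtain $u$, and let $v_{i+1}$ be $v_i+u$ clipped to $[-1,1]$. Return $v_1/2,\dots,v_k/2$.

Clipping can only increase the gain, so $\Gamma_\zeta(v_{i+1})\ge\Gamma_\zeta(v_i)+\Gamma_{\zeta-v_i}(u)$. As long as $\mathbb E\|v_i\|^2\le\gamma^2/(4r^2)$, we have $\mathbb E\langle\zeta-v_i,f-h\rangle\ge\gamma/2$, and (4) gives

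$$\mathbb E\Gamma_\zeta(v_{i+1})-\mathbb E\Gamma_\zeta(v_i)\ge\frac\gamma\lambda-\frac{2\rho^2}{\lambda^2}=\frac{\gamma^2}{8\rho^2}.$$

Hence either $\mathbb E\Gamma_\zeta(v_k)\ge k\gamma^2/(8\rho^2)$, or some $i$ has $\mathbb E\Gamma_\zeta(v_i)\ge0$ and $\mathbb E\|v_i\|^2>\gamma^2/(4r^2)$. In both cases the identity $\Gamma_\zeta(v/2)=\frac12\Gamma_\zeta(v)+\frac14\|v\|^2$ finishes the proof. $\square$

If $km\lambda^2\le n/6$, the known-design procedure requests more than $n$ copies with probability at most $2^{-n}$. Returning zero on that event lowers the expected gain by at most $2^{-n}$.

### 3.2. Proof of Theorem 2.1

We treat three cases together. The first two give Theorem 2.1, and the third gives the upper bound in (1) for $\beta>1$.

- **Case I.** The design is unknown, $\beta=7/5$, $\varepsilon=\mathcal E_n(\mathcal F)+1/n$, $p=4$ and $s=\varepsilon^{3/4}$.
- **Case II.** The design is known, $\beta=4/3$, $\varepsilon=\mathcal E^\circ_n(\mathcal F)+1/n$, $p=4$ and $s=\varepsilon^{3/4}$.
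- **Case III.** The design is known, $1<\beta\le2$, and $\mathcal E^\circ_m(\mathcal F)\le Km^{-1/q}$ for all $m$, where $q\ge2$. Here $p=\min(2q-2,q+1)$, $\varepsilon=n^{-1/\max(q,\,p/\beta)}$ and $s=n^{-1/p}$. Constants may depend on $K$ and $q$.

For $\ell\in\mathcal L_\beta$, we show that $3n$ examples suffice for excess risk $\lessapprox\varepsilon$ against $\ell\circ\mathcal F$. We may assume that $\varepsilon$ is below a small constant.

Put $D(r)=\max\{\varepsilon,(s/r)^p\}$. In every case,

$$1/n\le\varepsilon\le s,\qquad s^\beta\le\varepsilon,\qquad D(\sqrt\varepsilon)=\varepsilon .$$

Moreover, for any fixed $c\in(0,1]$ and all $s\le r\le\sqrt\varepsilon$,

$$\mathrm{fat}_{cr}(\mathcal F)\lessapprox nD(r),\qquad \varepsilon^2r^{-2\beta}\ge D(r).\tag{5}$$

The first bound is Lemma 3.1, or (3) in Case III. The second compares powers of $r$ and holds at both endpoints.

Let $r_j=2^{-j}\sqrt\varepsilon$, and let $J=O(\log n)$ be the last index with $r_J\ge s$. Appendix B derives the following from (5).

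**Lemma 3.4.** *From $n$ unlabeled examples one can construct sets $\mathcal C_0,\dots,\mathcal C_J$ with $\log|\mathcal C_j|\lessapprox nD(r_j)$. Each member of $\mathcal C_j$ is a sequence $(f_0,\dots,f_j)$ of $[-1,1]$-valued functions with $|f_i-f_{i-1}|\le2r_i$. For each $f\in\mathcal F$, with probability at least $1-1/n$ there are $f_0,\dots,f_J$ such that, for all $j$, $(f_0,\dots,f_j)\in\mathcal C_j$ and*

$$\mathbb E_X|f-f_j|^b\lessapprox\varepsilon+r_j^b\qquad(1\le b\le2).\tag{6}$$

*Under known design one may also require $\|f-f_j\|\lesssim r_j$.*

**Expanding the link.** Put $\omega_0=1$, $\omega_j=r_j^{\beta-1}$ for $j\ge1$, and $\gamma_j=\varepsilon/\omega_j$. The $\gamma_j$ increase, and by (5),

$$\gamma_j^2/r_j^2\ge D(r_j)\qquad(0\le j\le J).\tag{7}$$

Let $I\le J$ be the last index with $\gamma_I\le s$. Then

$$r_I^{\beta-1}s\le2\varepsilon.\tag{8}$$

This follows from maximality if $I<J$, and from $s^\beta\le\varepsilon$ if $I=J$. Define

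$$w_0=\ell'(f_0),\qquad w_j=\ell'(f_j)-\ell'(f_{j-1}),$$

$$e_j=\ell(f_j)-\ell(f_{j-1})-\ell'(f_{\min(j-1,I)})(f_j-f_{j-1}).$$

Both $w_j$ and $e_j$ depend only on $(f_0,\dots,f_j)$. Summation by parts gives

$$\ell(f)-\ell(f_0)=\sum_{j=0}^Iw_j\,(f-f_j)+\sum_{j=1}^Je_j+R,\tag{9}$$

where $R=\ell(f)-\ell(f_J)-\ell'(f_I)(f-f_J)$.

The smoothness of $\ell$ gives $|w_j|\le4\omega_j$ and $|e_j|\le B_j:=Cr_{\min(j,I)}^{\beta-1}r_j$. We have

$$\varepsilon^2/B_j^2\gtrsim D(r_j).\tag{10}$$

For $j\le I$ this is (7). For $j>I$, (8) gives $\varepsilon^2/B_j^2\gtrsim(s/r_j)^2\ge D(r_j)$.

The remainder satisfies $|R|\lesssim r_I^{\beta-1}|f-f_J|+|f-f_J|^\beta$. So (6) and (8) give $\mathbb E_X|R|\lessapprox\varepsilon$.

**The learner.** Split the sample into three blocks of size $n$. Use the first to construct the sets $\mathcal C_j$. For each $j$ and each sequence in $\mathcal C_j$, put $z=Y-\ell(f_0(X))$, so that $|z|\le6$. Form the following *level-$j$ candidates*.

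1. The function $\ell(f_0)$.
2. If $j\ge1$, the functions $\ell(f_0)+ae_j$, where $a\in[n^{-C},n^C]$ is a power of two.
3. If $j\le I$, the functions $\ell(f_0)+6\bar w_jv$, where $\bar w_j=w_j/(4\omega_j)$. Here $v$ is any output of Lemma 3.3 on the second block, with $h=f_j$, $\zeta=z\bar w_j(X)/6$, and $\gamma\in[\varepsilon,2]$ a power of two.

The other parameters of Lemma 3.3 depend only on $j$ and $\gamma$ and are given below. We skip a value of $\gamma$ if they violate the hypotheses of the lemma or the sample budget. We always have $k\le n^2$.

Aggregate on the third block using (A), with a prior that is uniform over levels and uniform within each level. A level-$j$ candidate then pays a penalty $\lessapprox D(r_j)$.

**Reduction to one term.** Fix $f\in\mathcal F$ and condition on the first block. The failure event of Lemma 3.4 costs $O(1/n)$, so suppose that its sequence exists. Let $\Delta=\langle z,\ell(f)-\ell(f_0)\rangle$. Then

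$$L(\ell(f_0))\le L(\ell(f))+2\Delta .$$

Let $\Lambda$ be a large polylogarithmic factor. If $\Delta\le\Lambda\varepsilon$, the level-0 candidate $\ell(f_0)$ proves the result.

Otherwise $\langle z,R\rangle\le\Delta/2$. So one of the other terms of (9), say of index $j$, has inner product at least $t\varepsilon$ with $z$, where $t=\Delta/((4J+2)\varepsilon)$. By the choice of $\Lambda$, we may take $t$ larger than any prescribed polylogarithmic factor. We claim that some level-$j$ candidate $\ell(f_0)+u$ has

$$\mathbb E\,\Gamma_z(u)\gtrapprox t^2D(r_j).\tag{11}$$

The sum of $2\Delta$ and the penalty is $\lessapprox t\varepsilon+D(r_j)\le2tD(r_j)$. For $\Lambda$ large, (11) exceeds this sum, and the expected risk of the aggregate is at most $L(\ell(f))$. It therefore remains to prove (11).

If the term is $e_j$, choose $a$ between $t\varepsilon/(2B_j^2)$ and $t\varepsilon/B_j^2$. Then $\Gamma_z(ae_j)\ge t^2\varepsilon^2/(2B_j^2)$, and (10) gives (11).

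If the term is $w_j(f-f_j)$, then $\langle\zeta,f-f_j\rangle\ge t\gamma_j/24$. Choose $\gamma\in[t\gamma_j/48,\,t\gamma_j/24]$. Since $|\bar w_j|\le1$, we have $\Gamma_z(6\bar w_jv)\ge36\,\Gamma_\zeta(v)$. So it suffices to bound the gain in Lemma 3.3. Write $r=r_j$. In each case below, the conditions $\|f-f_j\|\le\rho$ and $\gamma\ge4\rho^2$ follow from Lemma 3.4 and the size of $t$. The truncation loss $2^{-n}\le\varepsilon$ is negligible.

**Case I.** Take $m=n$ and $k=1$, and let $\rho$ be a polylogarithmic multiple of $\sqrt\varepsilon$ as allowed by (6). The gain is $\gtrapprox t^2\gamma_j^2/\varepsilon$. For $j=0$ this equals $t^2D(r_0)$. For $1\le j\le I$, the condition $\gamma_j=\varepsilon r^{-2/5}\le\varepsilon^{3/4}$ means $r\ge\varepsilon^{5/8}$. Hence

$$\gamma_j^2/\varepsilon=\varepsilon r^{-4/5}\ge\varepsilon^3r^{-4}=D(r).$$

**Case II.** Take $m=n$, $\rho=C\sqrt\varepsilon$ and $k=\lfloor1/(6\lambda^2)\rfloor\asymp\gamma^2/\varepsilon^2$. The gain is

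$$\gtrsim t^2\min\big(\gamma_j^4/\varepsilon^3,\ \gamma_j^2/r^2\big).$$

The second entry is at least $D(r)$ by (7). The first equals $D(r_0)$ when $j=0$. When $j\ge1$, it equals $\varepsilon r^{-4/3}$, which is at least $\varepsilon^3r^{-4}$ because $r\ge\varepsilon^{3/4}$.

**Case III with $q\le3$.** Take $\rho=Cr$, $m=\lceil(K/\rho^2)^q\rceil$ and $k=1$. Since $p=2q-2$, (7) gives

$$m\lambda^2\lesssim\frac{r^{2-p}}{t^2\gamma_j^2}\le\frac n{t^2},$$

so the second block is large enough. The gain is $\gtrsim t^2\gamma_j^2/r^2\ge t^2D(r)$.

**Case III with $q>3$.** Take $\rho^2=\gamma/4$, so that $\lambda=1$. Take $m=\lceil(4K/\gamma)^q\rceil$ and $k=\lfloor n/m\rfloor$. As $n\varepsilon^q\ge1$ and $t$ is large, $k\asymp n\gamma^q$. Since $p=q+1$, the gain is

$$\gtrsim t^2\min\big(n\gamma_j^p,\ \gamma_j^2/r^2\big).$$

The second entry is again covered by (7). The first is at least $n\varepsilon^{q+1}\ge\varepsilon$, which settles $j=0$. For $j\ge1$ we have $\gamma_jr=\varepsilon r^{2-\beta}\ge s^2$, so also $n\gamma_j^p=(\gamma_j/s)^p\ge(s/r)^p$.

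This proves (11) in every case. $\square$

## 4. Proofs for Rough Links

The first lemma shows that a link turns an additive model into a parity problem.

**Lemma 4.1.** *Suppose there are distinct points $x_{ij}$, $i,j\le N$, on which $\mathcal F$ realizes $x_{ij}\mapsto r(\sigma_i+\tau_j)$ for all $\sigma,\tau\in\{\pm1\}^N$. Then for $\ell\in\mathcal L_1$ and $n\le N/2$,*

$$\mathcal E_n^\circ(\ell\circ\mathcal F)\ge\tfrac12\big|\ell(2r)+\ell(-2r)-2\ell(0)\big|-2r^2-1/N .$$

*Proof.* Let the design be uniform on these points, and draw $\sigma,\tau$ uniformly. At $x_{ij}$ set $Y=\ell(0)\pm\sigma_i\tau_j$, using the sign of the second difference in the statement. Averaging over the four values of $(\sigma_i,\tau_j)$ shows that $\ell(r(\sigma_i+\tau_j))$ improves on the constant $\ell(0)$ by at least the first two terms of the bound.

View the sample as a bipartite graph with one edge $ij$ per example. If $i$ and $j$ are not connected, flipping all signs in the component of $i$ preserves the data and reverses $\sigma_i\tau_j$. So no learner improves on $\ell(0)$ by more than the probability that the test pair is connected. Counting paths bounds this probability by $\sum_{k\ge1}N^{k-1}(n/N^2)^k\le1/N$. $\square$

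The second lemma measures what memorization achieves before the link is applied.

**Lemma 4.2.** *Let $C_1,\dots,C_N$ partition $\mathcal X$, let $|z|\le6$, and suppose that $\kappa=\sum_k|\mathbb E\,z\mathbf 1_{C_k}(X)|\ge1/n$. From $n$ copies of $(X,z)$ one can compute $u$ such that, for some power of two $a\in[(2nN)^{-C},1]$,*

$$\mathbb E\,\Gamma_z(au)\gtrsim\min(\kappa^2,\kappa^4\nu).$$

*Here $\nu=n/N$ under known design, and $\nu=\min(n/N,\,n^2/N^2)$ otherwise.*

*Proof.* Write $\mu_k=\mu(C_k)$ and $\theta_k=\mathbb E[z\mid X\in C_k]$. If $A=\mathbb E\langle z,u\rangle$ and $\mathbb E\|u\|^2\le V$, then rounding $A/V$ down to a power of two gives an $a$ with expected gain at least $A^2/(2V)$.

Under known design, let $u$ on $C_k$ be the sum of the labels in that cell divided by $n(\mu_k+1/N)$. By Cauchy–Schwarz,

$$A=\sum_k\frac{\mu_k^2\theta_k^2}{\mu_k+1/N}\ge\frac{\kappa^2}2 .$$

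We may take $V=A+36N/n$, which proves the claim.

Under unknown design, let $n_k$ be the number of examples in $C_k$, and put $M=\lceil n/N\rceil$. Let $u$ on $C_k$ be the sum of the first $\min(n_k,M)$ labels in that cell. With $m_k=\mathbb E\min(n_k,M)$, we have $A=\sum_k\mu_km_k\theta_k^2$, and we may take $V=M(A+36)$. By Cauchy–Schwarz,

$$(n\mu_k)^2\le m_k\,\mathbb E\big(n_k+n_k^2/M\big)\le m_k\big(2n\mu_k+(n\mu_k)^2/M\big).$$

Thus $\sum_k\mu_k/m_k\le2N/n+1/M\le3N/n$. A second application of Cauchy–Schwarz gives $A\ge\kappa^2n/(3N)$. The claim follows, since $M=1$ for $n\le N$ and $M\le2n/N$ otherwise. $\square$

### 4.1. Proof of Theorem 2.2

Let $r=n^{-1/4}$ and $N=\lceil2n^{1+\delta}\rceil$. On $[N]^2$, let

$$\mathcal F=\{(i,j)\mapsto g(i)+g'(j):\ |g|,|g'|\le r\}.$$

Lemma 4.1 gives $\mathcal E^\circ_{\lfloor n^{1+\delta}\rfloor}(\ell_\beta\circ\mathcal F)\gtrsim r^\beta$.

To learn $\mathcal F$, apply Lemma 4.2 with $z=Y$ on half of the sample, once for the partition into rows and once for the partition into columns. On the other half, aggregate zero and all the functions $au$. If $\kappa$ is the larger of the two cell correlations, every $f\in\mathcal F$ has $\Gamma_Y(f)\le4\kappa r$. Since $\nu\asymp n^{-2\delta}$,

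$$\mathcal E_n(\mathcal F)\le\sup_{\kappa\ge0}\big[4\kappa r-c\min(\kappa^2,\kappa^4\nu)\big]+\frac{C\log n}n\lesssim r^2+r^{4/3}\nu^{-1/3}\lesssim r^{4/3}n^{2\delta/3}.$$

The ratio of the two bounds is of order $r^{\beta-4/3}n^{-2\delta/3}=n^{4\delta/3}$, which exceeds $n^\delta$ for large $n$. $\square$

This computation explains the threshold. With about one example per cell, a correlation $\kappa$ is worth $\kappa r$ to the comparator and $\kappa^4$ to the learner. The difference is at most of order $r^{4/3}$, while the parity created by the link has amplitude $r^\beta$.

### 4.2. Proof of Theorem 2.3

Under unknown design we need one more bound on the dimension. It is proved in Appendix C.

**Lemma 4.3.** *If $\mathcal E_n(\mathcal F)\le r$, then $\mathrm{fat}_r(\mathcal F)\le32n/\sqrt r$.*

**Upper bounds.** By continuity in $q$, we may assume that the excess risk of $\mathcal F$ is $O(n^{-1/q})$. For $\beta>1$, the upper bound in (1) is Case III of Section 3.2.

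For Lipschitz links, put $p=\min(2q-2,q+1)$ under known design and $p=\min(2q-2,q+\frac12)$ otherwise. By (3), Lemma 4.3 and (B), the empirical entropy of $\mathcal F$ is $O(r^{-p'})$ for every $p'>p$. The same then holds for $\ell\circ\mathcal F$. By (C), its rate exponent is at most $\max(1+p/2,\,p)$. This equals $p$ for $q\ge2$ and equals $q$ for $q\le2$.

**The additive model.** Let $q\ge2$, let $p$ be as above, and let $\mathcal A=\mathcal A_{d,\alpha}$ with $d/\alpha=p$. Inverting the definition of $p$ gives $q=\max(1+p/2,\,p-1)$ under known design and $q=\max(1+p/2,\,p-\frac12)$ otherwise. We show that $2n$ examples give excess risk $\lessapprox\varepsilon=n^{-1/q}$.

Take a $\sqrt\varepsilon$-net of the Hölder ball in the sup norm. Its log-cardinality is $O(\varepsilon^{-p/2})=O(n\varepsilon)$ (Kolmogorov & Tikhomirov, 1959). For each sum $f_0$ of two net elements, apply Lemma 4.2 to $z=Y-f_0(X)$. Do this for each partition of either variable into dyadic cubes of side $2^{-k}$, where $r=2^{-k\alpha}$ satisfies $\varepsilon\lesssim r\lesssim\sqrt\varepsilon$. Such a partition has $N=r^{-p}$ cells. Aggregating all the functions $f_0$ and $f_0+au$ on $n$ further examples costs $\lessapprox\varepsilon$.

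Fix $f\in\mathcal A$ and its approximation $f_0$. Telescoping averages over dyadic cubes writes $f-f_0$, up to a uniform error $O(\varepsilon)$, as a sum of $O(\log n)$ terms. Each term is constant on the cells of one of these partitions and is bounded by $O(r)$.

Let $\Delta=\langle z,f-f_0\rangle$. As in Section 3.2, either $\Delta\lessapprox\varepsilon$ and $f_0$ suffices, or some term has inner product at least $t\varepsilon$ with $z$, where $t\asymp\Delta/(\varepsilon\log n)$ is large. In the second case $\kappa\gtrsim t\varepsilon/r$, and Lemma 4.2 gives expected gain

$$\gtrsim t^2\min\big(\varepsilon^2/r^2,\ \varepsilon^4\nu/r^4\big).$$

This is $\gtrsim t^2\varepsilon$, and hence exceeds $2\Delta$, provided $\nu\gtrsim r^4/\varepsilon^3$.

Since $n/N=\varepsilon^{-q}r^p$ is a power of $r$, it is enough to check that condition at the endpoints. At $r=\sqrt\varepsilon$ we have $n/N\ge1/\varepsilon$, so $\nu\ge1/\varepsilon$. At $r=\varepsilon$ we have $n/N\ge\varepsilon$ under known design and $n/N\ge\sqrt\varepsilon$ otherwise, so $\nu\ge\varepsilon$ in both models. The rate exponent of $\mathcal A$ is therefore at most $q$.

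**Lower bounds.** The cube contains $N\asymp r^{-p}$ points at mutual distance at least $(2r)^{1/\alpha}$. Any assignment of values $\pm r$ to them extends to a member of the Hölder ball. Thus $\mathrm{fat}_r(\mathcal A)\gtrsim r^{-p}$, and (3) and Lemma 4.3 show that the rate exponent of $\mathcal A$ is exactly $q$. The identity link therefore attains the value $q$.

For $\beta<2$, Lemma 4.1 with $N=2n$ and $r\asymp n^{-1/p}$ gives

$$\mathcal E_n(\ell_\beta\circ\mathcal A)\ge\mathcal E_n^\circ(\ell_\beta\circ\mathcal A)\gtrsim n^{-\beta/p}.$$

For $\beta=2$ we have $p/\beta\le q$, so nothing more is needed. This proves (1) and (2). $\square$

## 5. Discussion

For agnostic regression, whether a link preserves the difficulty of learning depends on its smoothness. Smooth links preserve it for every class, up to logarithmic factors. Links with a kink can raise the rate exponent by $1/2$, or by $1$ under known design. Covering numbers and offset Rademacher complexity behave well under all Lipschitz links, so they cannot distinguish the two cases.

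The main question left open is whether $7/5$ can be replaced by $4/3$ under unknown design. Our proof of the sharp exponent discards unlabeled examples in Lemma 3.2, and these may be informative when the design is unknown. We have not optimized the logarithmic factors in Theorem 2.1, and the reduction is not computationally efficient.

## Impact Statement

This work is theoretical, and we foresee no direct societal consequences.

# A. Proof of Lemma 3.1

We first show that, for any design $\mu$, the class has a $4\sqrt\varepsilon$-cover in $L^2(\mu)$ of log-cardinality at most $H=Cm\varepsilon\log^2m$.

Let $\rho\ge4\sqrt\varepsilon$, and take $M$ members of $\mathcal F$ with pairwise distances in $[\rho,4\rho]$. Fix any point $x_0$. At least $M\sqrt\varepsilon/3$ of these functions have values at $x_0$ within $\sqrt\varepsilon$ of each other. Under the design $\theta\mu+(1-\theta)\delta_{x_0}$ with $\theta=16\varepsilon/\rho^2$, their pairwise squared distances lie in $[16\varepsilon,257\varepsilon]$.

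Let $Y\in\{\pm2\}$ have one of these functions as its conditional mean. The resulting laws of the sample have pairwise KL divergence $O(m\varepsilon)$. The optimal learner has expected squared error at most $\varepsilon$, so it identifies the function with probability at least $3/4$. Fano's inequality gives

$$\log M\lesssim m\varepsilon+\log(1/\varepsilon)\lesssim m\varepsilon\log m.$$

This bounds the number of $\rho$-balls needed to cover any $2\rho$-ball of $\mathcal F$. Iterating over $O(\log m)$ scales gives the cover.

Now let $x_1,\dots,x_N$ be $r$-shattered by functions $f_\sigma$, and let $\mu$ be uniform on these points. If $N\le4H$ we are done, because $\varepsilon^3r^{-4}\ge\varepsilon$. So assume $N>4H$.

One ball of the cover contains $f_\sigma$ for all $\sigma$ in a set $\Sigma$ of size at least $2^Ne^{-H}$. Draw $\sigma$ uniformly from $\Sigma$. For any observation $S$, subadditivity of entropy and Pinsker's inequality give

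$$\sum_i\mathbb E\big(\mathbb E[\sigma_i\mid S]\big)^2\le2\big(H+\mathrm I(\sigma;S)\big),\tag{12}$$

where $\mathrm I$ is mutual information. Taking $S$ constant shows that the average of $\mathrm{Var}(\sigma_i)$ is at least $1/2$. Shattering implies $\mathrm{Cov}(\sigma_i,f_\sigma(x_i))\ge r\,\mathrm{Var}(\sigma_i)$. So $\bar f=\mathbb Ef_\sigma$ satisfies

$$\mathbb E\langle\sigma,f_\sigma-\bar f\rangle\ge r/2,\qquad\mathbb E\|f_\sigma-\bar f\|^2\le16\varepsilon .$$

Put $b=18\varepsilon/r\le1$. At $x_i$ let $Y=\bar f(x_i)+\xi$, where $\xi$ is a fresh sign with mean $b\sigma_i$. On average, $f_\sigma$ improves on $\bar f$ by at least $br-16\varepsilon=2\varepsilon$.

A sample $S$ of size $m$ has $\mathrm I(\sigma;S)\le mb^2$. By (12), no learner improves on $\bar f$ by more than $2b^2(H+mb^2)/N$ on average. This quantity must be at least $\varepsilon$. Since $\varepsilon\le b^2$, we obtain

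$$N\lesssim mb^4\varepsilon^{-1}\log^2m\lesssim m\varepsilon^3r^{-4}\log^2m.\qquad\square$$

# B. Proof of Lemma 3.4

Use $n'=n$ unlabeled points if the design is unknown, and simulate $n'=n^4$ points if it is known. Let $\mathcal N_k\subset\mathcal F$ be a minimal $r_k/3$-net in the sup norm on these points. By (B) and (5), $\log|\mathcal N_k|\lessapprox nD(r_k)$.

Given $g_k\in\mathcal N_k$ for $k\le j$, set $f_0=g_0$, and let $f_k$ be $g_k$ clipped pointwise to $[f_{k-1}-r_{k-1},\,f_{k-1}+r_{k-1}]$. Let $\mathcal C_j$ be the set of the resulting sequences. It has the required size and increments.

Fix $f$. We use the double-sample argument for approximate interpolation (cf. Anthony & Bartlett, 2000). Let $N_\infty$ be the largest sup-norm covering number of $\mathcal F$ at scale $r/3$ on $2n'$ points. For $n'\tau\ge8$,

$$\mathbb P\Big(\exists g\in\mathcal F:\ \max_{i\le n'}|g-f|(X_i)\le r/3,\ \ \mu(|g-f|>r)>\tau\Big)\le2N_\infty2^{-n'\tau/2}.$$

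Indeed, given such a $g$, with probability at least $1/2$ a second sample contains at least $n'\tau/2$ points where $|g-f|>r$. A cover element near $g$ then differs from $f$ by more than $2r/3$ at those points and at no point of the first sample. Under random swaps of the two samples, this has probability at most $2^{-n'\tau/2}$ for each cover element.

Let $g_k\in\mathcal N_k$ be nearest to $f$ on the sample. With probability at least $1-1/n$, for all $k\le J$,

$$\tau_k:=\mu(|f-g_k|>r_k)\lessapprox nD(r_k)/n'.$$

At a point where $|f-g_i|\le r_i$ for all $i\le j$, induction gives $|f-f_j|\le r_j$. If the first failure is at index $k\ge1$, then $|f-f_{k-1}|\le r_{k-1}$, and the bounded increments give $|f-f_j|\le6r_k$. Therefore

$$\mathbb E_X|f-f_j|^b\le r_j^b+4\tau_0+36\sum_{k=1}^jr_k^b\tau_k .$$

Since $b\le2\le p$, we have $r_k^bD(r_k)\le\varepsilon+s^b$. Also $D(r_0)=\varepsilon$ and $s\le r_j$, so (6) follows. Under known design, $\sum_k\tau_k\lessapprox n^{-3}$ and $r_j\ge1/n$, so $\|f-f_j\|\lesssim r_j$. $\square$

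# C. Proof of Lemma 4.3

Let $x_1,\dots,x_N$ be $r$-shattered with witness $h$. Draw $\sigma$ uniformly. Independently, draw a distribution $W$ on these points from the Dirichlet law with all parameters equal to $a=n/N$. Each example has label $h(X)+4\xi$ and is, with equal probability, of one of two types.

- A *signal* has $X=x_i$ uniform and $\xi=\sigma_i$.
- A *decoy* has $X\sim W$, and $\xi$ is a fresh uniform sign.

Marginally, $X$ is uniform and independent of $\sigma$ for both types. With $\rho=|f_\sigma(X)-h(X)|\in[r,2]$, the function $f_\sigma$ therefore improves on $h$ by $\mathbb E(4\rho-\rho^2)\ge2r$ on average.

Number the training examples $1,\dots,n$ and give the test example index 0. Condition on all $n+1$ covariates and on the training signs. Let $V\subset\{0,\dots,n\}$ be the unobserved set of decoys. Call $V$ *informative* if example 0 is a signal and some training signal lies at $X_0$. For all other $V$, the test sign is conditionally uniform.

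Map an informative $V$ to $V'=V\cup\{0,i\}$, where $i$ is the first training signal at $X_0$. Suppose that $V$ has $j$ decoys at $X_0$. By the Pólya urn formula, passing from $V$ to $V'$ multiplies the probability of the covariates by

$$N^2\,\frac{(a+j)(a+j+1)}{(n+|V|)(n+|V|+1)}\ge\frac{(j+1)N}{4n}.$$

It multiplies the probability of the training signs by at least $1/2$. Each $V'$ has at most $j+1$ preimages. Hence the posterior probability that $V$ is informative is at most $8n/N$.

The posterior mean of $4\xi_0$ thus has absolute value at most $32n/N$. So no learner improves on $h$ by more than $(32n/N)^2$ on average. If $\mathcal E_n(\mathcal F)\le r$, this quantity is at least $r$, which proves the lemma. $\square$

# D. Proof of Theorem 2.4

In this appendix, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean and $B$ is the unit ball of $\mathbb R^n$. Write $b(S)=\mathbb E_\sigma\sup_{t\in S}\langle\sigma,t\rangle$. Besides the contraction lemma, we use two facts (Ledoux & Talagrand, 1991; Talagrand, 2014).

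- If $S\subset[-2,2]^n$ contains $M$ points at mutual distance at least $a$, then $b(S)\gtrsim\min(a\sqrt{\log M},\,a^2)$.
- If $S\subset\rho B$, then $\sup_{t\in S}\langle\sigma,t\rangle-b(S)$ is sub-Gaussian with parameter $O(\rho)$.

Let $T\subset[-1,1]^n$ be the restriction of $\mathcal F$ to $\mathbf x$. For $\eta>1$, the substitution $t\mapsto t/\eta$ shows that $\mathcal R_n^1(\mathcal F;\mathbf x)\le\eta\,\mathcal R_n^\eta(\mathcal F;\mathbf x)$. Since the offset complexity decreases in $\eta$, we may assume $\eta\le1$.

Put $R=n\mathcal R_n^\eta(\mathcal F;\mathbf x)$ and $r=\sqrt{R/\eta}$. If $R=0$, then $T=\{0\}$ and the claim is trivial. Otherwise $b(T\cap rB)\le R+\eta r^2=2R$. For $t_0\in T$ and $\rho\ge r$, convexity and symmetry show that multiplication by $r/(2\rho)$ maps $(T-t_0)\cap\rho B$ into $T\cap rB$. Hence

$$b\big((T-t_0)\cap\rho B\big)\le4\eta r\rho.\tag{13}$$

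Let $\rho_0=C_0r$ for a large constant $C_0$. For $\rho\ge\rho_0$, (13) and the first fact show that a $\rho/2$-separated subset of a $\rho$-ball in $T$ has log-cardinality at most $C_1\eta R$.

If $C_1\eta R<\log2$, all such subsets are singletons. Otherwise $r\gtrsim1$, and $O(\log2n)$ halvings lead from $\sqrt n$ down to $\rho_0$. In either case $T$ has a $\rho_0$-net $t_1,\dots,t_M\in T$ with

$$\log M\lesssim\eta R\log(2n).$$

For $t\in T$ within $\rho_0$ of $t_k$,

$$\langle\sigma,\ell(t)\rangle-\eta|\ell(t)|^2\le\Big[\langle\sigma,\ell(t_k)\rangle-\frac\eta2|\ell(t_k)|^2\Big]+Z_k+\eta\rho_0^2,$$

where $Z_k$ is the supremum of $\langle\sigma,\ell(t)-\ell(t_k)\rangle$ over such $t$.

The exponential of $\eta$ times the bracket has mean at most 1. So the expected maximum of the brackets is at most $(\log M)/\eta$. By the contraction lemma and (13), $\mathbb EZ_k\lesssim R$. The second fact then gives

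$$\mathbb E\max_kZ_k\lesssim R+\rho_0\sqrt{\log M}\lesssim R\log(2n).$$

Finally, $\eta\rho_0^2\lesssim R$. Adding the three bounds proves the theorem. No step required the link to be the same in each coordinate. $\square$
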